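# A Change-of-Basis Proof of Bias Elimination in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Noh, Sugiyama, Kim, Park, and Lee that a local metric removes the leading-order bias of Nadaraya-Watson (NW) regression for Gaussian data. That bias is an inner product of two gradients. We complete the gradients to a basis and declare the basis orthonormal. This one step replaces the trace identity, the eigendecomposition, and the eigenvalue-sign lemma of the original proof, and it recovers the original metric in closed form. We also determine the exact scope of the theorem. Although stated for every query point, it fails on one punctured line, and our proof covers every other point.

## 1 Introduction

Given independent samples $\{\mathbf{x}_i,y_i\}_{i=1}^N$ from a distribution on $\mathbb{R}^D\times\mathbb{R}$, the Nadaraya-Watson (NW) estimator [4, 10] predicts the output at a query point $\mathbf{x}$ by

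$$\widehat y(\mathbf{x})=\frac{\sum_{i=1}^N K(\mathbf{x}_i,\mathbf{x})\,y_i}{\sum_{i=1}^N K(\mathbf{x}_i,\mathbf{x})}. \tag{1}$$

Its target is $y(\mathbf{x})=\mathbb{E}[y|\mathbf{x}]$. When the input density $p$ increases in the same direction as the target, large outputs are overrepresented near the query, and the average is biased. The size of this effect depends on the metric inside the kernel.

Choosing a metric to reduce bias has a long history, including work on density estimation [7, 9], nearest neighbor classification [6], and off-policy evaluation [3]. Recent work builds metrics for regression from local averages of gradient outer products [2]. The closest work to ours is that of Noh, Sugiyama, Kim, Park, and Lee [5]. Their Theorem 1 asserts that, for jointly Gaussian data, a metric chosen at the query point makes the leading-order bias of Eq. (1) zero. They prove it by analyzing the spectrum of a rank-two matrix formed from $\nabla y$ and $\nabla p$.

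In this work, we use the two gradients directly as basis vectors. The only algebraic ingredient is the textbook observation that every basis is orthonormal for some inner product. Neither this observation nor the bias expansion is new, but we have not seen the theorem derived from them in this way. Both are proved below, so the argument depends on no result of [5].

The original statement needs one correction. It refers to every query point, while its proof assumes linearly independent gradients. When the gradients are nonzero and parallel, no metric works. We therefore prove the theorem as an equivalence, which gives its conclusion in every case where that conclusion is true.

Section 2 fixes notation, and Section 3 computes the bias and reviews the earlier argument. Section 4 contains the theorem and its proof. Two examples follow in Section 5, and Section 6 concludes.

## 2 Metrics and Kernels

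As in [5], a *metric matrix* is a symmetric positive definite $A\in\mathbb{R}^{D\times D}$ with determinant $|A|=1$. With any factorization $A=LL^\top$ into square matrices, the distance and the kernel of bandwidth $h$ are

$$\|\mathbf{x}'-\mathbf{x}\|_A=\|L^\top(\mathbf{x}'-\mathbf{x})\|,\qquad K(\mathbf{x}',\mathbf{x})=\frac1{h^D}K\!\left(\frac{L^\top(\mathbf{x}'-\mathbf{x})}{h}\right). \tag{2}$$

Here $K(\mathbf{z})$ is any function of $\|\mathbf{z}\|$ with absolutely convergent moments

$$\int K(\mathbf{z})\,d\mathbf{z}=1,\qquad \int \mathbf{z}K(\mathbf{z})\,d\mathbf{z}=0,\qquad \int \mathbf{z}\mathbf{z}^\top K(\mathbf{z})\,d\mathbf{z}=I. \tag{3}$$

## 3 Bias of the Nadaraya-Watson Estimator

Let the input and output be jointly Gaussian, with input mean $\mu_{\mathbf{x}}$, input covariance $\Sigma_{\mathbf{x}}$, and cross-covariance $\Sigma_{\mathbf{x}y}\in\mathbb{R}^D$. As in [5], the input has a density $p$, so $\Sigma_{\mathbf{x}}$ is invertible. The target $y(\mathbf{x})$ is then affine, and the gradients at the query point are

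$$\nabla y=\Sigma_{\mathbf{x}}^{-1}\Sigma_{\mathbf{x}y},\qquad \nabla p=-p(\mathbf{x})\,\Sigma_{\mathbf{x}}^{-1}(\mathbf{x}-\mu_{\mathbf{x}}). \tag{4}$$

### 3.1 Dependence on the Metric

We use the same plug-in bias as [5, Section 3.1], in which the numerator and denominator of Eq. (1) are averaged separately:

$$\mathrm{Bias}=\frac{\mathbb{E}[K(\mathbf{x}_1,\mathbf{x})\,y_1]}{\mathbb{E}[K(\mathbf{x}_1,\mathbf{x})]}-y(\mathbf{x}). \tag{5}$$

By the law of large numbers, this is the limit of $\widehat y(\mathbf{x})-y(\mathbf{x})$ as $N\to\infty$. The *leading-order bias* is its $h^2$ term as $h\to0$ with $A$ fixed. This term is classical [1, Section 4.5.1], and we derive it for completeness.

Condition on $\mathbf{x}_1$ and substitute $\mathbf{x}_1=\mathbf{x}+hL^{-\top}\mathbf{z}$. Because the target is affine, $\mathrm{Bias}=hF(h)/G(h)$, where

$$F(h)=\int K(\mathbf{z})\,(\nabla y^\top L^{-\top}\mathbf{z})\,p(\mathbf{x}+hL^{-\top}\mathbf{z})\,d\mathbf{z},\qquad G(h)=\int K(\mathbf{z})\,p(\mathbf{x}+hL^{-\top}\mathbf{z})\,d\mathbf{z}.$$

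The density $p$ and each of its derivatives are bounded, so we may differentiate under the integrals. Eq. (3) gives $G(0)=p(\mathbf{x})>0$, $F(0)=0$, and $F'(0)=\nabla y^\top L^{-\top}L^{-1}\nabla p$. Hence

$$\mathrm{Bias}=h^2\,\frac{\nabla y^\top A^{-1}\nabla p}{p(\mathbf{x})}+o(h^2). \tag{6}$$

If $\int\|\mathbf{z}\|^4|K(\mathbf{z})|\,d\mathbf{z}<\infty$, as for the Gaussian kernel, then $F$ is odd and $C^3$ while $G$ is even and $C^2$. The remainder is then $\mathcal{O}(h^4)$.

### 3.2 Earlier Methods of Cancelling the Bias

Locally linear regression removes the leading term of Eq. (6) by fitting a slope [8]. Noh et al. [5] keep the NW estimator and remove the term in four steps:

1. Form $B=\nabla y\nabla p^\top+\nabla p\nabla y^\top$ and rewrite the numerator as $\frac12\mathrm{tr}[A^{-1}B]$.
2. Diagonalize $B$.
3. Show that its two nonzero eigenvalues have opposite signs, by evaluating an auxiliary determinant in two ways (their Lemma 3).
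4. Give $A$ the same eigenvectors and the absolute values of these two eigenvalues, so that the trace cancels.

Rodríguez [7, Theorem 9] had used a similar balancing of eigenvalues for an indefinite density Hessian.

The shortest earlier route we know uses the explicit eigenpairs listed in Section 7 of the supplement to [5]. Once these are verified, the Cauchy-Schwarz inequality settles the third step. That route still passes through $B$, the trace, and the spectrum. The proof below uses none of the four steps.

## 4 A Metric with Zero Leading-Order Bias

### 4.1 Existence for Gaussian Data

Define the exceptional set

$$\ell=\{\mu_{\mathbf{x}}+t\,\Sigma_{\mathbf{x}y}: t\in\mathbb{R}\}\setminus\{\mu_{\mathbf{x}}\}.$$

It is empty if $\Sigma_{\mathbf{x}y}=0$ and is a punctured line otherwise. For $D\ge2$, it has probability zero.

**Theorem 1:** *For jointly Gaussian data and a query point $\mathbf{x}\in\mathbb{R}^D$, some metric matrix gives NW regression zero leading-order bias at $\mathbf{x}$ if and only if $\mathbf{x}\notin\ell$.*

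As in [5], the metric depends on the query point and on the Gaussian. It is supplied by the following proposition, which involves no distributional assumption.

**Proposition 2:** *For linearly independent $\mathbf{a},\mathbf{b}\in\mathbb{R}^D$, there is a metric matrix $A$ with $\mathbf{a}^\top A^{-1}\mathbf{b}=0$.*

**Proof:** Complete $\mathbf{a},\mathbf{b}$ to a basis, and let $L=[\mathbf{a}\ \ \mathbf{b}\ \cdots]$ have this basis as its columns. Then $L^{-1}$ sends $\mathbf{a},\mathbf{b}$ to the standard basis vectors $\mathbf{e}_1,\mathbf{e}_2$, so

$$\mathbf{a}^\top(LL^\top)^{-1}\mathbf{b}=(L^{-1}\mathbf{a})^\top(L^{-1}\mathbf{b})=\mathbf{e}_1^\top\mathbf{e}_2=0. \tag{7}$$

Take $A$ to be the positive multiple of $LL^\top$ with determinant one. ∎

**Proof of Theorem 1:** By Eq. (6), we need $\nabla y^\top A^{-1}\nabla p=0$. If the gradients are independent, Proposition 2 gives such an $A$. If either is zero, every $A$ works. Otherwise they are nonzero and parallel, which by Eq. (4) means exactly that $\mathbf{x}\in\ell$. In that case $\nabla y^\top A^{-1}\nabla p$ is a nonzero multiple of $\nabla y^\top A^{-1}\nabla y>0$, so no $A$ works. ∎

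The proof is now complete. The remaining material describes the metric and the exceptional set.

### 4.2 A Closed Form for the Metric

Noh et al. emphasize that their metric needs to be adapted in only two dimensions. The basis construction retains this property.

Suppose that the gradients are independent, and let $\mathbf{a},\mathbf{b}$ be the unit vectors along them. Complete the basis with an orthonormal basis of $\{\mathbf{a},\mathbf{b}\}^\perp$ multiplied by $\sqrt\gamma$, for any $\gamma>0$. If $P$ is the orthogonal projector onto $\{\mathbf{a},\mathbf{b}\}^\perp$, the resulting metric is

$$A\ \propto\ LL^\top=\mathbf{a}\mathbf{a}^\top+\mathbf{b}\mathbf{b}^\top+\gamma P. \tag{8}$$

The right-hand side differs from $\gamma I$ by a matrix of rank at most two, and the leading-order bias is zero for every $\gamma$.

On the plane of the gradients, Eq. (8) agrees up to scale with the metric in [5, Eq. (17)]. Indeed, $B$ is a positive multiple of

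$$\mathbf{a}\mathbf{b}^\top+\mathbf{b}\mathbf{a}^\top=\tfrac12(\mathbf{a}+\mathbf{b})(\mathbf{a}+\mathbf{b})^\top-\tfrac12(\mathbf{a}-\mathbf{b})(\mathbf{a}-\mathbf{b})^\top .$$

The vectors $\mathbf{a}+\mathbf{b}$ and $\mathbf{a}-\mathbf{b}$ are orthogonal. Taking absolute values of the eigenvalues therefore turns this difference into a sum, which equals $\mathbf{a}\mathbf{a}^\top+\mathbf{b}\mathbf{b}^\top$.

### 4.3 Interpretation of the Construction

Take $L=[\nabla y\ \ \nabla p\ \cdots]$ and use the coordinates $\mathbf{z}=L^\top(\mathbf{x}'-\mathbf{x})$. Then

$$y(\mathbf{x}')=y(\mathbf{x})+z_1,\qquad p(\mathbf{x}')=p(\mathbf{x})+z_2+\mathcal{O}(\|\mathbf{z}\|^2).$$

To first order, the target varies along one axis and the density along another. The leading-order bias is proportional to the kernel average of $z_1z_2$, which vanishes for a radial kernel.

On $\ell$, the two gradients cannot be assigned to different axes. A choice of basis still gives the best possible substitute there.

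**Proposition 3:** *If $D\ge2$ and $\mathbf{x}\in\ell$, the coefficient of $h^2$ in Eq. (6) can be made arbitrarily close to zero by a metric matrix.*

**Proof:** Write $\mathbf{x}=\mu_{\mathbf{x}}+t\Sigma_{\mathbf{x}y}$. For $s>0$, choose an invertible $L$ with first column $s\nabla y$, and rescale its last column so that $|L|=1$. By Eq. (4), the coefficient for $A=LL^\top$ is $-t\|L^{-1}\nabla y\|^2=-t/s^2$, which tends to zero as $s\to\infty$. ∎

For $D=1$, the only metric matrix is $A=1$, and there is nothing to adjust.

## 5 Examples

Let the input be $\mathcal{N}(0,I)$, and let the output be its first coordinate plus independent standard Gaussian noise. Then $\nabla y=\mathbf{e}_1$ and $\nabla p/p(\mathbf{x})=-\mathbf{x}$, so the leading-order bias is $-h^2\mathbf{e}_1^\top A^{-1}\mathbf{x}$.

First take $D=2$ and $\mathbf{x}=(1,1)^\top$. The Euclidean metric gives $-h^2$. Using $\mathbf{e}_1$ and $\mathbf{x}$ as columns gives

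$$L=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad A^{-1}\mathbf{x}=\begin{pmatrix}0\\1\end{pmatrix},$$

and the leading-order bias is zero.

Next take any $D\ge1$ and $\mathbf{x}=\mathbf{e}_1\in\ell$. The leading-order bias is $-h^2(A^{-1})_{11}$, which is negative for every metric matrix. Thus the unrestricted wording of [5, Theorem 1] has a counterexample in every dimension.

## 6 Conclusions

For Gaussian data, removing the leading-order NW bias amounts to making two vectors orthogonal, and placing them in a basis does this. The argument proves the theorem of Noh et al. wherever it holds and retains the two-dimensional form of their metric. On the remaining punctured line, exact cancellation is impossible, although for $D\ge2$ the leading coefficient can be made arbitrarily small.
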